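# LOCAL MAXIMA OF THE EMPIRICAL LIKELIHOOD IN REGRESSION

Claude

*Autonomous unpublished manuscript*

Profile empirical likelihoods are computed by a nested algorithm whose outer level maximizes over nuisance parameters. Owen (1990) found the outer problem to be locally concave in large samples of fixed dimension. We determine when it acquires extra local maxima in a linear regression with $n$ observations, $p$ predictors and $q$ coefficients of interest. The errors are i.i.d. with all moments finite, and the design is incoherent, as normal designs are. The ratio $q/p$ has a limit below 1, and $p$ and $qp^{1/2}$ are smaller than $n$ by a power of $n$. Maxima whose likelihood is far below the cutoff are not counted. Some such restriction is shown to be necessary.

Let $T$ be the limit of $1+(1-q/p)^{-1/2}$. For normal errors and a fixed nominal level, the following hold with probability tending to 1. The outer maximum is unique throughout the confidence region if $q^2/n$ stays below $T$, and not if it stays above. The largest number of well separated local maxima doubles each time $q^2/n$ passes a multiple of $T$. Stopping at the wrong one inflates the likelihood ratio statistic by a factor of asymptotically at most $p/(p-q)$, which is sharp when $q^2/n\to\infty$. By contrast, errors with a bound below $T^{1/2}+T^{-1/2}$ standard deviations produce no extra maxima.

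*Key words and phrases.* Confidence set, empirical likelihood, nested algorithm, nuisance parameter, profile likelihood.

## 1. Introduction

Let $Y=X\beta_0+\sigma\varepsilon$, where $\sigma>0$ and $X$ is a fixed $n\times p$ matrix of rank $p$ with rows $X_i'$. The $\varepsilon_i$ are i.i.d. from a fixed distribution with mean 0, variance 1 and finite moments of all orders. Write $\beta=(\theta,\nu)$, where $\theta\in\mathbb R^q$ is of interest and $1\le q<p$. The empirical likelihood ratio is

$$\mathscr R(\theta,\nu)=\max\Big\{\prod W_i\ \Big|\ W_i\ge0,\ \sum W_i=n,\ \sum W_iX_i(Y_i-X_i'\beta)=0\Big\},$$

or 0 if the constraints cannot be met. For $0<r<1$, the confidence region for $\theta$ is

$$C_r=\{\theta\mid \mathscr R(\theta)\ge r\},\qquad \mathscr R(\theta)=\max_\nu\mathscr R(\theta,\nu).$$

Owen (1990, Section 6) computes such profiles in two levels. The inner level evaluates $\mathscr R(\theta,\nu)$ and is a convex problem. The outer level searches over $\nu$. His Section 6.3 shows, for fixed $p$, that the outer Hessian is asymptotically negative definite within $O_p(n^{-1/2})$ of the true parameter. This article asks how far the practical conclusion, that a local search finds $\mathscr R(\theta)$, can be extended.

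Put $\ell=\log(1/r)$ and let $p$, $q$ and $r$ depend on $n$. We assume throughout that, for a fixed $\gamma>0$,

$$p\le n^{1-\gamma},\qquad (q+\ell)p^{1/2}\le n^{1-3\gamma},\qquad q/p\to\alpha_0<1.\tag{1.1}$$

Let $H$ be the orthogonal projection on the columns of $X$, let $N$ be that on the nuisance columns, and put $P=H-N$. We assume that the design is *incoherent*:

$$\max_{i,j}\Big|N_{ij}-\frac{p-q}{n}1_{i=j}\Big|\le \frac{p^{1/2}}{n^{1-o(1)}},\qquad 
\max_{i,j}\Big|P_{ij}-\frac qn1_{i=j}\Big|\le \frac{q^{1/2}}{n^{1-o(1)}}.\tag{1.2}$$

The *window* is the set of $(\theta,\nu)$ with

$$-\log\mathscr R(\theta,\nu)\le\ell_1\equiv n^{1-2\gamma}p^{-1/2}.$$

Since $\ell_1\ge n^\gamma\ell$, it reaches far beyond the cutoff. A *mode* at $\theta$ is a local maximizer of $\mathscr R(\theta,\cdot)$ lying in the window. Let $K(c)$ be the largest number of modes at a single $\theta\in C_r$ such that any two of them differ by more than $c\sigma$ in some fitted value $X_i'\beta$. Finally define

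$$\tau=\frac{2q\ell}{n},\qquad T=1+(1-\alpha_0)^{-1/2},\qquad M=T^{1/2}+T^{-1/2}.$$

**THEOREM 1.** *Assume (1.1) and (1.2). Each conclusion below holds with probability tending to 1.*

*(a) Suppose that $\limsup\tau<T$, or that $|\varepsilon_1|$ is bounded by a constant less than $M$. Then for every $\theta\in C_r$, the function $\mathscr R(\theta,\cdot)$ has exactly one stationary point in the window, namely its global maximizer.*

*(b) For any fixed $c,\eta>0$,*

$$\log_2K(c)\le\lfloor(1+\eta)\tau/T\rfloor .$$

*(c) Suppose that $A>T^{1/2}$ and that $A+1/A$ is in the support of $|\varepsilon_1|$. For each $\eta\in(0,1)$ there is a constant $c>0$ for which*

$$\log_2K(c)\ge\lfloor(1-\eta)\tau/A^2\rfloor .$$

The proof is in Section 2.

If $-2\log r$ is a fixed quantile of $\chi^2_{(q)}$ and $q\to\infty$, then $\tau\sim q^2/n$. For normal errors, $A^2$ may be taken arbitrarily close to $T$, so the bounds meet. In particular, if $q^2/(nT)$ tends to a finite noninteger $t$, then for all small $c>0$,

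$$\Pr\big(K(c)=2^{\lfloor t\rfloor}\big)\to1 .$$

The order of the threshold is thus set by the number of parameters of interest. The nuisance parameters, over which the search is made, enter only through the constant $T$.

The values of $\theta$ in part (c) depend on the data. They matter when the region is traced out. The mode at the true $\theta$ is unique with probability tending to 1, by Corollary 1 below.

An example and a discussion of earlier work complete this section. Section 2 reduces the stationarity conditions to one scalar equation for each observation and deduces Theorem 1. Section 3 finds the largest error that can result from stopping at the wrong mode. Section 4 shows that the window cannot be dropped, even for $p=2$.

**1.1. Example.** Let the rows of $X$ be i.i.d. $N(0,\Sigma)$, with $\Sigma$ nonsingular, and independent of $\varepsilon$. Then $N$ and $P$ are each uniformly distributed projections. If $Q$ is such a projection of rank $k$ and $u$ is a unit vector, then $u'Qu$ has the Beta$(k/2,(n-k)/2)$ distribution. It is within $Ck^{1/2}n^{-1}\log n$ of $k/n$, except with probability $n^{-3}$. Polarization gives (1.2) with probability tending to 1, so Theorem 1 applies conditionally on $X$. A nuisance intercept is handled by the same argument in the orthogonal complement of the constants.

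Take normal errors and a nominal 95% region. With one coefficient of interest and $p\sim n^{0.9}$, the mode is unique. With $p=2q$ we have $T=1+\sqrt2$, and uniqueness ends at $q\approx1.55\,n^{1/2}$. When $q\sim3n^{1/2}$, the limiting count is 8 if $p=2q$ and 16 if $p\sim n^{0.9}$. Uniform errors give one mode in all these cases, because $\sqrt3<3/\sqrt2\le M$.

**1.2. Related literature.** The closest earlier result is the local Hessian calculation of Owen (1990, Section 6.3). Owen (1991) develops empirical likelihood for fixed designs, and Owen (2013) gives a globally convergent Newton method for the inner level. Qin and Lawless (1994) work with a maximizer in a shrinking neighborhood of the truth. Liang and Chen (2023) study consistency of the global maximizer in fixed dimension. That the set where $\mathscr R>0$ can be nonconvex is well known; see Chaudhuri, Mondal and Yin (2017).

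For growing dimension, Hjort, McKeague and Van Keilegom (2009), Chen, Peng and Qin (2009) and Shen and Xu (2026) obtain limit laws at the true parameter. I know of no earlier threshold for, or count of, the local maxima of the outer problem.

Several ideas below have precedents. Ghosh and Chaudhuri (2019) show that a misspecified constraint can force exceptionally large weights on a few observations. Scalar equations for individual residuals appear in the leave-one-out analysis of El Karoui, Bean, Bickel, Lim and Yu (2013). Control of submatrices through their largest off-diagonal entry is standard in sparse recovery [Donoho and Elad (2003)]. Deducing uniqueness from the Hessians at the stationary points follows Mäkeläinen, Schmidt and Styan (1981). Section 4 parallels the remote maxima of the Cauchy likelihood found by Reeds (1985).

## 2. Proof of Theorem 1

Take $\sigma=1$ and put

$$h=\frac pn,\quad \zeta=\frac{p^{1/2}}n,\quad \alpha=\frac qp,\quad\bar\alpha=1-\alpha,\quad T_n=1+\bar\alpha^{-1/2},\quad \ell_2=n^\gamma\ell_1,\quad\delta=n^{-\gamma/10}.$$

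Thus $h\le n^{-\gamma}$, $\zeta\ell_2=n^{-\gamma}$ and $\zeta(q+\ell)\le n^{-3\gamma}$. Let $\hat\beta$ be the least squares estimate, $e=\varepsilon-H\varepsilon$ its residual vector, and $D=\operatorname{diag}(e_i^2-1)$.

Products of vectors are taken componentwise. The vector $x_I$ agrees with $x$ on the index set $I$ and vanishes elsewhere. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $C$ is a constant that may change between appearances.

The first lemma collects the probability bounds.

**LEMMA 1.** *There is a sequence $\Lambda=n^{o(1)}$, with $\Lambda\ge\log n$, such that the following hold with probability tending to 1:*

$$\|e\|_\infty\le\Lambda,\qquad \|H\varepsilon\|_\infty+\|P\varepsilon\|_\infty+\|HDH\|\le\Lambda h^{1/2},\tag{2.1}$$

*and, for $Q\in\{P,N\}$ and all $i,j$,*

$$\|\text{row}_i(QDP)\|\le\Lambda\zeta q^{1/2},\qquad |(QDN)_{ij}|\le\Lambda(\zeta+h^21_{i=j}).\tag{2.2}$$

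PROOF. By Whittle (1960), for each $k\ge2$ the $L^k$ norms of $u'\varepsilon$ and $\varepsilon'G\varepsilon-\operatorname{tr}G$ are at most a constant times $\|u\|$ and the Frobenius norm of $G$, respectively. Hence polynomially many such forms obey these bounds simultaneously, up to a factor $n^{o(1)}$, with probability tending to 1. This gives the maximum norm bounds in (2.1).

The matrix Bernstein inequality [Tropp (2012)] concerns independent centered symmetric $n\times n$ matrices with $\|Z_i\|\le R$ and $\|\sum \mathbb EZ_i^2\|\le V$. It states that

$$\Pr\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2n\exp\{-t^2/(2V+2Rt/3)\}.$$

Fix $\kappa>0$ and truncate the errors at $n^\kappa$. With probability tending to 1 no error is changed, and their second moment changes by $O(n^{-1})$. Apply the inequality to the centered terms of $H\operatorname{diag}(\varepsilon_i^2)H$, with $R=n^{2\kappa}\max H_{ii}$ and $V=C\max H_{ii}$. Since $\kappa$ is arbitrary and $\max|e_i^2-\varepsilon_i^2|\le n^{o(1)}h^{1/2}$, we obtain (2.1).

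For (2.2), let $(\tilde Q,k)$ be $(P,q)$ or $(N,p)$, and put $u_l=Q_{il}\tilde Q_{lj}$. Then $(QD\tilde Q)_{ij}=\sum_lu_l(e_l^2-1)$. Apart from a constant, this is a quadratic form in $\varepsilon$ of Frobenius norm at most $\|u\|$. Its mean is

$$-\sum_lu_lH_{ll}=-h(Q\tilde Q)_{ij}-\sum_lu_l(H_{ll}-h).$$

Here $Q\tilde Q$ is 0 or $\tilde Q$, and $\|u\|_1\le\tilde Q_{jj}^{1/2}$. By (1.2), both $\|u\|$ and the absolute mean are at most

$$n^{o(1)}\{\zeta(k/n)^{1/2}+h(k/n)1_{i=j}\}.$$

Both parts of (2.2) follow. □

We work on this event from now on, and enlarge $\Lambda$ to dominate the $n^{o(1)}$ factors in (1.2). Changing the sign of an observation $(X_i,Y_i)$ affects neither $\mathscr R$ nor these bounds. We may therefore suppose that every $e_i\ge0$.

Write $x\lesssim y$ if $|x|\le\Lambda^Cy$ for some $C$. Write $x=o^*(y)$ if, for every $C$, $|x|\le\Lambda^{-C}y$ when $n$ is large. Write $x\approx y$ if $x-y=o^*(1)$. Every negative power of $n$ is $o^*(1)$. All such estimates are uniform in the indices and parameter values concerned.

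Let $h_H=h$, $h_N=\bar\alpha h$ and $h_P=\alpha h$. For $Q\in\{H,N,P\}$, (1.2) gives

$$\|Qy-h_Qy\|_\infty\lesssim\zeta\|y\|_1,\qquad 
\|Qy\|^2-h_Q\|y\|^2\lesssim\zeta\|y\|_1^2,\qquad 
\|Q_{II}-h_Q\mathrm{Id}\|\lesssim\zeta|I|.\tag{2.3}$$

For $Q=P$ we may replace $\zeta$ by $q^{1/2}/n$. We often use the last bound through the inequality $\|x_I\|^2\le\|Q_{II}\|\|x\|^2$, valid for $x$ in the range of $Q$.

Now reparametrize by $b=X(\beta-\hat\beta)$, which ranges over the column space $\mathcal V$ of $X$. Put

$$d=e-b,\qquad s=Pb,\qquad L(b)=-\log\mathscr R(\theta,\nu).$$

Fixing $\theta$ is the same as fixing $s$, and the nuisance directions form the range of $N$. The sublevel sets of $L$ are compact, being images of compact sets of positive weights under weighted least squares.

When $L(b)<\infty$, Lagrange multipliers give an $a\in\mathcal V$ for which the optimal weights satisfy

$$W_i=(1-a_id_i)^{-1}>0,\qquad H(Wd)=0.\tag{2.4}$$

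Conversely, any solution of (2.4) gives the optimal weights. As in Owen (1990, Section 3), $a$ maximizes the concave function $\Phi(a,b)=\sum\log(1-a_id_i)$, and the maximum is $L(b)$. Also $L=\sum\phi(W_i)$, where $\phi(w)=w-1-\log w$.

Call $i$ *heavy* if $W_i>1/\delta$ and *light* otherwise. Let $F$ be the set of heavy indices, and let

$$E=\{i\mid |a_i|>\delta\text{ or }|b_i|>\delta\}.$$

Off $E$ we have $W_i\approx1$ and $d_i\approx e_i$. In particular $F\subset E$.

**LEMMA 2.** *If $L=L(b)\le\ell_2$, then $a$ and $L$ are smooth near $b$, and*

$$\|a\|^2\le3L,\qquad \sum(W_i+1)b_i^2\lesssim L,\tag{2.5}$$

$$\|Q_{EE}-h_Q\mathrm{Id}\|=o^*(h)\quad\text{for }Q=H,N,\tag{2.6}$$

$$2L=\|a\|^2+2\sum_FW_i+o^*(L).\tag{2.7}$$

*Moreover, every $b\in\mathcal V$ with $\|b\|^2\le\ell_2$ has $L(b)\le\|b\|^2$.*

PROOF. Since $\phi(w)\ge(w^{1/2}-1)^2$, the Cauchy–Schwarz inequality gives, for any $x$,

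$$\Big(\sum|W_i-1||x_i|\Big)^2\le2L\sum(W_i+1)x_i^2.\tag{2.8}$$

At most $CL$ weights are below $1/2$. By (2.3), their indices carry at most half of $\|b\|^2$, so $\|b\|^2\le4\sum W_ib_i^2$. From (2.4) and $e'b=0$ we have $\sum W_ib_i^2=\sum(W_i-1)e_ib_i$. Now (2.8) gives the second part of (2.5).

The set $I$ on which $|W_i-1|>\delta$ or $|b_i|>\delta$ has size $\lesssim L/\delta^2$. By (2.1) and (2.3),

$$\sum_{i\notin I}e_i^2x_i^2=(1+o^*(1))\|x\|^2,\qquad x\in\mathcal V.\tag{2.9}$$

Off $I$ we have $2\phi(W_i)=a_i^2(e_i^2+o^*(1))$, so $\|a\|^2\le3L$. Equation (2.9) also gives $\sum W_i^2d_i^2x_i^2\ge\|x\|^2/2$. Thus the Hessian of $\Phi$ in $a$ is nonsingular, and smoothness follows from the implicit function theorem.

Next,

$$\delta^2|E|\le\|a_E\|^2+\|b_E\|^2\lesssim(h+\zeta|E|)L.$$

Since $\zeta L/\delta^2=o^*(1)$, we get $|E|\lesssim hL/\delta^2$, and (2.6) follows from (2.3).

For (2.7), split $\sum\phi(W_i)$ into three parts. The indices off $E$ contribute $\|a\|^2/2+o^*(L)$. Those in $E\setminus F$ contribute at most $|E|(\delta^{-1}+C\log n)=o^*(L)$. On $F$ we have $\phi(W_i)=W_i(1+o^*(1))$.

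Finally let $0<\|b\|^2\le\ell_2$, and consider any $a$ in the domain of $\Phi(\cdot,b)$ with $\|a\|\le3\|b\|$. We have

$$\Phi(a,b)=a'b+\sum\{\log(1-a_id_i)+a_id_i\}.$$

The summands are nonpositive. Discard those for which $|a_i|$ or $|b_i|$ exceeds $\delta$; there are at most $10\ell_2/\delta^2$ of them. As in (2.9), we obtain $\Phi\le a'b-(\frac12-o^*(1))\|a\|^2$. This is negative when $\|a\|=3\|b\|$. By concavity the maximum is attained inside that ball, and it is at most $\|b\|^2$. □

We next introduce the scalar functions that describe a stationary point. For numbers $e\ge0$ and $a$, let $m=m_e(a)=\{a(e-a)-1\}_+$ and define

$$\begin{aligned}
\psi_e(a)&=a+m(\bar\alpha a+\alpha/a),\\
\chi_e(a)&=\alpha+\bar\alpha a^3(2e-3a),\\
\Gamma_e(a)&=a^2\{\alpha+\bar\alpha(1+m)^2\}+2\alpha m .
\end{aligned}$$

We read $m/a$ as 0 when $m=0$. These functions will govern location, curvature and likelihood, respectively.

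For $e>2$, let $A=A(e)>1$ solve $A+1/A=e$. Then $m>0$ exactly on $(1/A,A)$. Let $a_e\ge2e/3$ be the unique positive zero of $\chi_e$, and put $B=B(e)=\min(a_e,A)$. For $e\le2$ put $A=B=1$. We call $(-\infty,B]$ the *lower branch* and $[A,\infty)$ the *upper branch*. For $e\le\Lambda$, the functions $m/a$, $\psi_e$ and $\Gamma_e-a^2$ have Lipschitz constants $\lesssim1$.

**LEMMA 3.** *Let $0\le e\le\Lambda$.*

*(i) $B<A$ if and only if $A^2>T_n$. The function $\psi_e$ increases strictly on each branch and decreases strictly on $[B,A]$, and $\psi_e(A)=A$.*

*(ii) If $e>2$, then $\chi_e(a)/(a_e-a)\ge\Lambda^{-C}$ for $a\in[1/A,A]$, $a\ne a_e$. For any $a,\tilde a$ on the same branch,*

$$|\psi_e(a)-\psi_e(\tilde a)|\ge\Lambda^{-C}\min(1,|a-\tilde a|^2).$$

*(iii) $\psi_e^2-\alpha A^2\le\Gamma_e\le\psi_e^2/\bar\alpha$.*

*(iv) If $0\le\kappa\le1/10$, $A\ge T_n^{1/2}-\kappa$ and $\psi_e(a)\ge A-\kappa$, then $\Gamma_e(a)^{1/2}\ge T_n^{1/2}-C\kappa$.*

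PROOF. For $e\le2$ we have $m\equiv0$ and there is nothing to prove. Let $e>2$. The derivative of $\psi_e$ is $\chi_e/a^2$ on $(1/A,A)$ and 1 outside. Since $\chi_e(A)=1-\bar\alpha(A^2-1)^2$, part (i) follows.

On $[1/A,e/2]$ we have $\chi_e\ge\bar\alpha/(2e^2)$. Beyond $e/2$ the function $\chi_e$ is concave, with $\chi_e(e/2)\ge1$ and $a_e\le\max(e,\bar\alpha^{-1/4})$. This proves the first claim of (ii). Hence $\psi_e'\ge\Lambda^{-C}\min(1,B-a)$ on the lower branch, and integration gives the second claim.

Direct expansion gives

$$\Gamma_e=\psi_e^2+\alpha(m/a)^2\{\bar\alpha(a^2-1)^2-1\}.$$

Since $0\le m/a\le e-2\le A$, the lower bound in (iii) follows. The upper bound follows from $\psi_e^2\ge a^2(1+\bar\alpha m)^2+2\alpha m\ge\bar\alpha\Gamma_e$.

For (iv), put $\varrho=\bar\alpha^{1/2}$, $u=\varrho m$ and $V=\alpha+\bar\alpha(1+m)^2=1+2\varrho u+u^2$. Then

$$aV=(1+m)\psi_e(a)-\alpha em\ \ge\ A(1+\bar\alpha m)-\alpha m/A-\kappa(1+m).$$

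For $A\ge1$, the derivative in $A$ of the right side lies in $(0,1+m]$. Also $1+m\le V^{1/2}/\varrho$. Replacing $A$ by $T_n^{1/2}$ therefore yields

$$aV^{1/2}\ge T_n^{1/2}\,\frac{1+(2\varrho-1)u}{V^{1/2}}-\frac{2\kappa}\varrho .$$

Now $\Gamma_e=a^2V+2T_n(1-\varrho)u$. By the triangle inequality in the plane, it suffices to show that

$$\{1+(2\varrho-1)u\}_+^2/V+2(1-\varrho)u\ge1.$$

If the expression in braces is negative, the second term exceeds 1. Otherwise use the identity

$$\{1+(2\varrho-1)u\}^2-\{1-2(1-\varrho)u\}V=2(1-\varrho)u^3. \qquad\square$$

The gradient of $L$ on $\mathcal V$ is $g=H(Wa)$. Call $b$ *stationary* if $Ng=0$. Write $m_i,\chi_i,\Gamma_i$ for the scalar functions evaluated at $(e_i,a_i)$, and write $A_i,B_i$ for $A(e_i),B(e_i)$.

**LEMMA 4.** *Let $b$ be stationary with $L\le\ell_2$. Then $\|g\|\le CL^{1/2}$, and for every $i$,*

$$s_i\approx\psi_{e_i}(a_i),\qquad b_i\approx a_i+m_i/a_i,\qquad hW_i\approx m_i,\qquad h(a_i^2+d_i^2)\lesssim n^{-\gamma}.\tag{2.10}$$

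*If $i$ is heavy, then*

$$1/(2\Lambda)\le a_i\le2\Lambda,\qquad d_i\approx1/a_i,\qquad a_i(e_i-a_i)\approx1+m_i.\tag{2.11}$$

*Let $I=\{i\mid|s_i|>1/(4\Lambda)\}$ and $R_0=(q/n)\|s\|^2-\|s_I\|^2$. Then $\sum_I(1+|s_i|)\lesssim qL/n$, and*

$$\frac{2qL}n=R_0+\sum_I\Gamma_i+o^*(qL/n),\qquad R_0\ge-o^*(qL/n).\tag{2.12}$$

Note that $I$ and $R_0$ depend on $\theta$ but not on $\nu$.

PROOF. Put $y=(W-1)a$, $z=(W-1)d$, $\rho=z-e^2a$ and $\mu=h(W-1)$. Stationarity and (2.4) read

$$Na=-Ny,\qquad b=Hz,\qquad\text{where } z=a+Da+\rho.\tag{2.13}$$

We first bound $y$ and $\rho$. By (2.3), (2.5) and (2.13),

$$\|Hy\|^2\le\bar\alpha^{-1}\|Ny\|^2+\Lambda^C\zeta\|y\|_1^2\le CL+\Lambda^C\zeta\|y\|_1^2.$$

By (2.8),

$$\|y\|_1^2\le2L(2\|a\|^2+a'Hy)\le CL^2+o^*(L)\|y\|_1.$$

Hence $\|y\|_1\le CL$ and $\|Hy\|^2\le CL$. This bounds $g=a+Hy$.

If $|a_i|+|b_i|\le1/(4\Lambda)$, then $z_i=a_id_i^2/(1-a_id_i)$ gives $\rho_i\lesssim a_i^2+b_i^2$. Otherwise $1\lesssim a_i^2+b_i^2$, and the inequality $w\le2\phi(w)+2$ gives

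$$|\rho_i|\le(W_i+1)(\Lambda+1+b_i^2)+\Lambda^2|a_i|\lesssim\phi(W_i)+a_i^2+(W_i+1)b_i^2.$$

Thus $\|\rho\|_1\lesssim L$.

By (2.3) and (2.13), $(Pa)_i\approx(1+\bar\alpha\mu_i)a_i$. Also $(Pa)_i^2\le P_{ii}\|a\|^2\lesssim qL/n$ and $\mu_i\ge-h$. Since $hqL/n=\zeta^2qL$, it follows that

$$h(1+|\mu_i|)^2a_i^2\lesssim n^{-\gamma}.\tag{2.14}$$

For $Q=P,N$ we have $QDa=QDPa-QDNy$. So (2.2) gives

$$(QDa)_i\lesssim\zeta(qL)^{1/2}+\zeta L+h|\mu_ia_i|=o^*(1).$$

Moreover $h\rho_i\approx\mu_id_i$ by (2.14). Applying $H$ and $P$ to $z=a+Da+\rho$, we obtain

$$b_i\approx a_i+\mu_id_i,\qquad s_i\approx a_i+\mu_i(\bar\alpha a_i+\alpha d_i).\tag{2.15}$$

The first relation says that $e_i\approx a_i+(1+\mu_i)d_i$. With (2.14), this proves the last part of (2.10).

Suppose $i$ is heavy. Then $1-\delta<a_id_i<1$ and $\mu_i>0$. As $0\le e_i\le\Lambda$, the numbers $a_i$, $d_i$ and $\mu_id_i$ are positive and at most $\Lambda+1$. This gives the first two parts of (2.11), and $\mu_i\lesssim1$. Multiplying the relation for $e_i$ by $a_i$ gives $a_i(e_i-a_i)\approx1+\mu_i$. Hence $\mu_i\approx m_i$, and (2.10) and (2.11) follow.

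Suppose $i$ is light. Then $|\mu_i|\le h/\delta$, so (2.15) gives $s_i\approx b_i\approx a_i$. If $m_i>0$, then $1/\Lambda\le a_i\le\Lambda$ and $m_i\approx a_id_i-1<0$, so $m_i\approx0$. This completes (2.10). It also shows that $\Gamma_i=s_i^2+o^*(1+|s_i|)$ for light $i$.

It remains to prove (2.12). By (2.10) and (2.11), $F\subset I$. By (2.3) for $P$,

$$\frac{|I|}{16\Lambda^2}\le\|s_I\|^2\le\frac{q+\Lambda^Cq^{1/2}|I|}{n}\|s\|^2.$$

Here $\|s\|^2\lesssim L$ and $q^{1/2}L/n=o^*(1)$. Hence $|I|+\|s_I\|^2\lesssim qL/n$, and the stated bounds on $\sum_I(1+|s_i|)$ and $R_0$ follow.

Off $E$, both $y_i$ and $\rho_i$ are $o^*(|a_i|)$. On $E$, the entries of $y-y_F$ and $\rho-z_F$ are $\lesssim\delta^{-2}(|a_i|+|b_i|)$. By (2.6), the parts on $E$ have squared norm $\lesssim h\delta^{-4}L$ after projection on $\mathcal V$. Thus (2.1) and (2.13) give

$$\|Na+Ny_F\|+\|Pa-s+Pz_F\|=o^*(L^{1/2}).$$

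Insert this in (2.7), using $\|a\|^2=\|Pa\|^2+\|Na\|^2$. Since $\|y_F\|_1+\|z_F\|_1\lesssim L$, we may evaluate the squared norms by (2.3). After multiplication by $q/n=\alpha h$, the result is

$$\frac{2qL}n=\frac qn\|s\|^2+\sum_F\big\{(s_i-\alpha\mu_id_i)^2-s_i^2+\alpha\bar\alpha\mu_i^2a_i^2+2\alpha hW_i\big\}+o^*(qL/n).$$

By (2.15), each summand is $\Gamma_i-s_i^2+o^*(1)$. Extending the sum to the light indices of $I$ changes it by $o^*(qL/n)$. □

Let $L''[v]$ denote the second derivative of $L$ in the direction $v$.

**LEMMA 5.** *Let $b$ be stationary with $L\le\ell_2$.*

*(i) For $v$ in the range of $N$,*

$$L''[v]\ge\big\{\min\big(1,\min_F\chi_i\big)-o^*(1)\big\}\|v\|^2.$$

*(ii) If $b$ is a local minimum of $L$ for fixed $s$, then each $a_i$ is within $o^*(1)$ of one of its two branches.*

PROOF. Implicit differentiation of $L=\max_a\Phi$ gives

$$L''[v]=\max_{x\in\mathcal V}\sum_i\big\{2W_ix_iv_i-W_i^2(d_ix_i-a_iv_i)^2\big\}.$$

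Off $E$, the summand is $2x_iv_i-e_i^2x_i^2+o^*(x_i^2+v_i^2)$. On $E\setminus F$ it is $\lesssim h^{-1}n^{-\gamma}\delta^{-2}(x_i^2+v_i^2)$, by (2.10). By (2.6), $\|x_E\|^2\le2h\|x\|^2$, and likewise for $v$. Using (2.1), the sum is therefore

$$\|v\|^2-\|x-v\|^2+\sum_F\big\{2W_ix_iv_i-W_i^2d_i^2(x_i-\xi_iv_i)^2\big\}+o^*(\|x\|^2+\|v\|^2),\tag{2.16}$$

where $\xi_i=a_i/d_i\approx a_i^2$. By (2.10) and (2.11),

$$\bar\alpha\{2hW_i\xi_i-(\xi_i-1)^2\}\approx\chi_i-1,\qquad i\in F.\tag{2.17}$$

For (i), take the $x\in\mathcal V$ nearest to $v$ that has $x_i=\xi_iv_i$ on $F$. By (2.6) it exists, and

$$\|x-v\|^2=(1+o^*(1))h^{-1}\sum_F(\xi_i-1)^2v_i^2\lesssim\|v\|^2.$$

Hence

$$L''[v]\ge(1-o^*(1))\|v\|^2+\sum_F(\chi_i-1)\frac{v_i^2}{\bar\alpha h}.$$

Part (i) follows, since (2.6) gives $\sum_Fv_i^2\le(1+o^*(1))\bar\alpha h\|v\|^2$.

For (ii), fix $k$ and suppose that $B_i+\Lambda^{-k}\le a_i\le A_i-\Lambda^{-k}$. Lemma 3(ii) gives $\chi_i\le-\Lambda^{-C}$. Also $m_i=(a_i-1/A_i)(A_i-a_i)\ge\Lambda^{-k}/3$. Thus $i$ is heavy and $1/(hW_i^2d_i^2)=o^*(1)$.

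Let $v$ be the shortest vector in the range of $N$ with $v_i=1$ and $v_j=0$ on $F\setminus\{i\}$. Then $h\|v\|^2\approx1/\bar\alpha$, and the other heavy terms of (2.16) are nonpositive. Since $\|x-v\|^2\ge(x_i-1)^2/H_{ii}$,

$$hL''[v]\le\frac1{\bar\alpha}+o^*(1)+\max_{t\in\mathbb R}\big\{2hW_it-(1-o^*(1))(t-1)^2-hW_i^2d_i^2(t-\xi_i)^2\big\}.$$

The quadratic in braces has slope $\lesssim1$ at $t=\xi_i$. Its maximum therefore exceeds its value there by $o^*(1)$. By (2.17), $\bar\alpha hL''[v]\le\chi_i+o^*(1)<0$ for large $n$, a contradiction. □

The last lemma constructs the modes. It reaches one value of $\theta$ along $2^k$ different paths, carrying a local maximum along each. This is a continuous form of the practice in Owen (1990, Section 6.1) of starting each search from the previous solution.

Fix $e^*>M$ in the support of $|\varepsilon_1|$. Let $A^*,B^*,\psi^*,\Gamma^*$ be the scalar quantities for $e=e^*$ and $\alpha=\alpha_0$. Then $B^*<A^*$. Fix $s^*\in(A^*,\psi^*(B^*))$, and let $a^*<B^*$ solve $\psi^*(a^*)=s^*$.

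**LEMMA 6.** *Let $1\le k\le C\tau$. With probability tending to 1, there are a set $J$ of $k$ indices and a value of $\theta$ with the following property. For each $S\subset J$ there is a mode at $\theta$ with*

$$a_j=s^*+o(1)\ \text{ on }S,\qquad a_j=a^*+o(1)\ \text{ on }J\setminus S,\qquad a_j\approx0\ \text{ off }J,$$

*and this mode satisfies*

$$2qL/n=|S|\,s^{*2}+(k-|S|)\,\Gamma^*(a^*)+o(k).\tag{2.18}$$

PROOF. Every neighborhood of $e^*$ has positive probability under $|\varepsilon_1|$, and $k=o(n)$. So, with probability tending to 1, we can choose $J$ with $\max_J|e_j-e^*|=o(1)$. Then $\psi_{e_j}\to\psi^*$ uniformly for $j\in J$.

Fix $s^{**}>\psi^*(B^*)$. For a vector $t$ supported on $J$ with entries in $[0,s^{**}]$, put $s(t)=(n/q)Pt$. Since $k/q^{1/2}\le C\zeta\ell$, (2.3) gives

$$\|s(t)-t\|_\infty=o^*(1),\qquad (q/n)\|s(t)\|^2=\|t\|^2+o^*(k).\tag{2.19}$$

In particular $\|s(t)\|^2\le C\ell$. Given $S$, let $t_u$, $0\le u\le1$, move linearly from $s^{**}1_S$ to $s^*1_J$. Its entries stay at least $s^*$ on $S$ and at most $s^*$ on $J\setminus S$.

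Consider any stationary point with $s=s(t_u)$ and $L\le\ell_2$. We have $\psi^*(A^*)<s^*<\psi^*(B^*)$. By (2.10) there is therefore a constant $\kappa>0$ such that

$$|a_j-A^*|>\kappa\ \text{ on }S,\qquad |a_j-B^*|>\kappa\ \text{ on }J\setminus S.\tag{2.20}$$

Say that the point has *type $S$* if $a_j>A^*$ on $S$ and $a_j<B^*$ on $J\setminus S$. At such a point, the indices off $J$ have $a_j\approx0$. By (2.11), they and the indices in $S$ are light. A heavy index in $J\setminus S$ has $1/A^*-o(1)\le a_j\le B^*-\kappa$, so $\chi_j$ exceeds a positive constant. By Lemma 5(i), the Hessian in the nuisance directions is positive definite.

At $u=0$, take a global minimizer of $L$ subject to $Pb=s(t_0)$. Lemma 2 gives $L\le\|s(t_0)\|^2\le C\ell$. The equations $\psi^*=0$ and $\psi^*=s^{**}$ have only the solutions 0 and $s^{**}$, so this minimizer has type $S$.

The implicit function theorem continues it as a smooth path of stationary points. By (2.20), the type cannot change while $L\le\ell_2$. Along the path $g$ lies in the range of $P$, so Lemma 4 gives

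$$|dL/du|=|g'\{s(t_1)-s(t_0)\}|\le C(L\ell)^{1/2}.$$

Thus $L\le C\ell<\ell_1$ throughout. The path stays in a compact set, and any limit point is again stationary of type $S$, hence nondegenerate. The path therefore extends to $u=1$.

Its endpoint is a mode at $s(s^*1_J)$, a value that does not depend on $S$. The values of $a_j$ follow from (2.10). By (2.19), $I=J$ and $R_0=o^*(k)$, so (2.12) gives (2.18). □

PROOF OF THEOREM 1. Call $i$ *critical* for $\theta$ if

$$A_i\ge T_n^{1/2}-1/\Lambda\quad\text{and}\quad s_i\ge A_i-1/\Lambda.$$

Let $k(\theta)$ be the number of critical indices. They all belong to the set $I$ of Lemma 4. For $\theta\in C_r$, apply that lemma at a global maximizer of $\mathscr R(\theta,\cdot)$, where $L\le\ell$. Every $\Gamma_i$ is nonnegative, and by Lemma 3(iv) each critical index has $\Gamma_i\ge T-o(1)$. Hence (2.12) gives

$$k(\theta)\le(1+o(1))\,\tau/T\qquad\text{uniformly for }\theta\in C_r.\tag{2.21}$$

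We begin with (a). If $\limsup\tau<T$, then (2.21) gives $k(\theta)=0$. If $|\varepsilon_1|$ has a bound below $M$, then (2.1) gives the same conclusion.

So let $k(\theta)=0$, and consider a heavy index $i$ at any stationary point with $L\le\ell_2$. We claim that $\chi_i\ge\Lambda^{-C}$. By (2.11),

$$\chi_i\ge1-\bar\alpha(a_i^2-1)^2-o^*(1).$$

Since $a_i\ge1/(2\Lambda)$, this proves the claim when $a_i\le T_n^{1/2}-1/(2\Lambda)$. For larger $a_i$, (2.11) gives $A_i\ge a_i-o^*(1)\ge T_n^{1/2}-1/\Lambda$. As $i$ is not critical, $s_i<A_i-1/\Lambda$. But $\psi_{e_i}\ge A_i$ on $[B_i,\infty)$, and its Lipschitz constant is $\lesssim1$. Thus $a_i\le B_i-\Lambda^{-C}$, and the claim follows from Lemma 3(ii).

By Lemma 5(i), every stationary point in the compact set $\{b\mid Pb=s,\ L(b)\le\ell_2\}$ is a nondegenerate local minimum. There are therefore finitely many. The descending gradient flow preserves this set and carries each of its points to one of them. Their basins are disjoint and relatively open, so each connected component contains exactly one.

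Any two points of the window have $\|b\|^2\lesssim\ell_1$, by (2.5). By the last part of Lemma 2, $L\le\ell_2$ on the segment joining them. Thus all points of the window at $\theta$ lie in one component. This proves (a).

For (b), fix $\theta\in C_r$. If $i$ is not critical, then either $B_i=A_i$, so that $\psi_{e_i}$ increases on the whole line, or $s_i<A_i-1/\Lambda$, which forces $a_i$ onto the lower branch. In either case, (2.10) and Lemma 3(ii) show that all modes at $\theta$ have the same $a_i$ up to $o^*(1)$.

If $i$ is critical, Lemmas 5(ii) and 3(ii) determine $a_i$ up to $o^*(1)$ once the nearer branch is specified. The modes thus fall into at most $2^{k(\theta)}$ classes. By (2.10), the fitted values within a class agree to $o^*(1)$. Now (2.21) gives (b).

For (c), take $e^*=A+1/A$, and choose $s^*$ so close to $A$ that $(1-\eta)s^{*2}<A^2$. Let $k=\lfloor(1-\eta)\tau/A^2\rfloor$. The case $k=0$ is trivial, so apply Lemma 6. By (2.18), the mode with $S=J$ has $2qL/n\le\tau$ for large $n$. Hence $\theta\in C_r$. By (2.10), the mode indexed by $S$ has $b_j=s^*+o(1)$ on $S$ and $b_j\le A+o(1)$ on $J\setminus S$. So $K(c)\ge2^k$ for $c=(s^*-A)/2$. □

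The uniqueness argument used only the absence of critical indices. This gives the following result for the true value $\theta_0$.

**COROLLARY 1.** *Under (1.1) and (1.2), with probability tending to 1, $\mathscr R(\theta_0,\cdot)$ has exactly one stationary point in the window, namely its global maximizer.*

PROOF. At $\theta_0$ we have $s=-P\varepsilon$, so no index is critical by (2.1). Also $\|s\|^2=O_p(q)$. By Lemma 2 the point $b=s$ lies in the window, and hence so does the global maximizer. □

## 3. Stopping at the wrong maximum

Extra modes would be harmless if they all had about the same likelihood. The next result shows how far apart they can be.

**THEOREM 2.** *Assume (1.1) and (1.2), and fix $\eta\in(0,1)$. The following hold with probability tending to 1.*

*(a) Every mode $\nu$ at every $\theta\in C_r$ satisfies*

$$-\log\mathscr R(\theta,\nu)\le\frac{1+\eta}{1-\alpha_0}\,\{-\log\mathscr R(\theta)\}.$$

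*(b) If $\varepsilon_1$ is unbounded and $\tau\to\infty$, then some $\theta\in C_r$ has a mode $\nu$ with*

$$-\log\mathscr R(\theta,\nu)\ge\frac{1-\eta}{1-\alpha_0}\,\log\frac1r .$$

*The fitted values of this mode are uniformly within $o(\sigma)$ of those of least squares with $\theta$ held fixed.*

PROOF. For (a), let tildes refer to a global maximizer at the same $\theta$. We claim that

$$\bar\alpha\Gamma_i\le\tilde\Gamma_i+o^*(1+|s_i|).\tag{3.1}$$

By Lemma 5(ii) there are three cases. In each we suppress errors of the size shown in (3.1).

If $a_i$ and $\tilde a_i$ are near the same branch, then $a_i\approx\tilde a_i$ and $\Gamma_i=\tilde\Gamma_i$. If $\tilde a_i$ is near the upper branch, then $\tilde\Gamma_i=s_i^2\ge\bar\alpha\Gamma_i$ by Lemma 3(iii). If $a_i$ is near the upper branch, then $\Gamma_i=s_i^2\ge A_i^2$, and Lemma 3(iii) gives $\tilde\Gamma_i\ge s_i^2-\alpha A_i^2\ge\bar\alpha\Gamma_i$.

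Sum (3.1) over $I$ and apply (2.12) at both points. Since they share $I$ and $R_0$, we get $\bar\alpha L\le\tilde L+o^*(L)$. This proves (a).

For (b), let $e^*$ be a large point in the support of $|\varepsilon_1|$. As $e^*\to\infty$,

$$\psi^*(a)/e^*\to(1-\alpha_0)a^2+\alpha_0,\qquad \Gamma^*(a)/e^{*2}\to(1-\alpha_0)a^4,$$

uniformly for $1/2\le a\le2$. Hence $s^*=e^*$ is allowed in Lemma 6 when $e^*$ is large. Moreover $a^*\to1$ and $\Gamma^*(a^*)/s^{*2}\to1-\alpha_0$.

Fix $e^*$ with $s^{*2}/\Gamma^*(a^*)\ge(1-\eta/3)/(1-\alpha_0)$, and take $k=\lfloor(1-\eta/3)\tau/\Gamma^*(a^*)\rfloor$. By (2.18), the mode with $S=\varnothing$ has $L\le\ell$, so $\theta\in C_r$. The mode with $S=J$ has $L\ge(1-\eta)\ell/(1-\alpha_0)$ for large $n$. At that mode every $m_i=0$, so $b_i\approx s_i$ for all $i$. Finally, $b=s$ is the least squares fit with $\theta$ held fixed. □

When $\alpha_0>0$, a search that stops at the mode in part (b) excludes a point of $C_r$ by a margin proportional to the cutoff. That mode lies next to the least squares fit, which is the natural starting value. When $q=o(p)$, all modes give the same statistic to first order, however many there are.

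## 4. Remote maxima

The uniqueness statements fail if $\nu$ is allowed to range without restriction. This happens already with two normal predictors.

**THEOREM 3.** *Let $p=2$, $q=1$, $\beta_0=0$ and $\sigma=1$. Let $X_i=(Z_i,U_i)'$, where $\nu$ is the coefficient of $U_i$ and all the $Z_i,U_i,\varepsilon_i$ are independent standard normal. With probability bounded away from 0 as $n\to\infty$, the function $\mathscr R(0,\cdot)$ has a positive local maximum in $(n,4n)$ that is not global.*

PROOF. Put $x_i=\varepsilon_i/U_i$ and $w_i=Z_i/U_i$. At $\theta=0$ the estimating vectors are $U_i^2(x_i-\nu)(w_i,1)'$. The pairs $(x_i,w_i)$ have density $(2\pi)^{-1}(1+x^2+w^2)^{-3/2}$.

Consider the event that one of the points $(x_i,w_i)/n$ lies in $(3,4)\times(1,2)$, another lies in $(1,2)\times(3,4)$, and the rest lie in the open unit disc. Each rectangle, and the exterior of the disc, has probability asymptotic to a positive multiple of $1/n$. So the probability of the event has a positive limit.

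On this event $\mathscr R(0,n)=0$, because $(x_i-n)(w_i-n)>0$ for every $i$. Also $\mathscr R(0,4n)=0$, because every $x_i<4n$. At $\nu=5n/2$, exactly one $x_i-\nu$ is positive, and its $w_i$ lies strictly inside the range of the others. Hence $\mathscr R(0,5n/2)>0$.

The positive superlevel sets of $\mathscr R$ are compact, so the maximum over $[n,4n]$ is attained at an interior point. By Corollary 1 and (2.5), the global maximizer is $O_p(1)$. □

Three questions are left open. The first is what happens when $qp^{1/2}$ is of order $n$ or larger, or when $q/p\to1$. The second is how far the window can be widened. The third is whether, above the first threshold, a class in the proof of Theorem 1(b) can contain several modes with asymptotically equal fitted values. This last possibility is why the count is stated for separated modes.
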